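# Round Lower Bounds for Lewis Weights and Linear Programming via Hidden Chains and Exact-Real Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that approximating $\ell_p$-Lewis weights requires $\Omega(\sqrt{p/\log p})$ rounds in the exact-real leverage-score oracle model of Song [Son26]. The bound applies to randomized algorithms and to matrices of size polynomial in $p$. It persists when each round may contain polynomially many queries and the output may be wrong by a polynomial factor. We prove it for a stronger oracle, which also solves weighted least-squares problems exactly. The same method shows that $(1+\epsilon)$-approximate John ellipsoids require $\Omega(\epsilon^{-1/2})$ rounds, and that approximating an $n$-variable linear program within a factor of two requires $\widetilde\Omega(n^{1/5})$ weighted least-squares solves. The main tool is a localization lemma: adaptive quadratic measurements of unlimited precision reveal little about the signs of almost every row.

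## 1 Introduction

Lewis weights [Lew78] are the $\ell_p$ counterpart of leverage scores. They are the sampling probabilities of Cohen and Peng [CP15], and they define the barrier with which Lee and Sidford [LS19] solve linear programs in $\widetilde O(\sqrt n)$ linear system solves. As $p\to\infty$, the ellipsoid they define tends to the John ellipsoid, which Cohen, Cousins, Lee, and Yang [CCLY19] approximate with $O(\epsilon^{-1}\log(m/n))$ leverage-score computations.

Gribling, Sidford, and Zhang [GSZ26] state the central question of the area: how many leverage-score computations does it take to estimate the Lewis weights? For large $p$, the dependence on $p$ has fallen from cubic [FLPS22] to quadratic [GSZ26] to linear [Son26, Pad26]. Song's algorithm also has an accelerated phase, which near the optimum needs only $O(\sqrt p)$ rounds per digit. These papers leave open whether any polynomial dependence on $p$ is necessary. Li, Yu, Jiang, Gao, and Han [LYJ+26] likewise ask for lower bounds for the John ellipsoid.

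Two features of the model obstruct the usual arguments. First, the oracle inverts a matrix of the algorithm's choice, so ill-conditioned linear systems are easy for it. Second, its answers are exact reals, and a single real can encode an entire discrete instance. Lower bounds for exact matrix-vector products handle the second issue through Gaussian conditioning [BHSW20], but that technique needs linear measurements.

### 1.1 Our result

Table 1: Round bounds for $\ell_p$-Lewis weights of an $m\times n$ matrix.

| Year | Authors | Reference | Bound |
|---|---|---|---|
| 2022 | Fazel, Lee, Padmanabhan, and Sidford | [FLPS22] | $O(p^3\log(mp/\epsilon))$ |
| 2026 | Gribling, Sidford, and Zhang | [GSZ26] | $O(p^2\log(m/\epsilon))$ |
| 2026 | Song | [Son26] | $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ |
| 2026 | Padmanabhan | [Pad26] | $O(p\log(mp/\epsilon))$ |
| 2027 | This paper | Theorem 1.1 | $\Omega(\sqrt{p/\log p})$, with $m=p^{O(1)}$ |

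**Theorem 1.1** (Main result, informal version of Theorem 4.3-(a),(b))**.** *Fix any constant $\kappa$. A randomized algorithm that makes $p^\kappa$ exact leverage-score queries per round needs $\Omega(\sqrt{p/\log p})$ rounds to approximate the $\ell_p$-Lewis weights within a factor $p^\kappa$, even when $m=p^{O(1)}$. Similarly, a $(1+\epsilon)$-approximate John ellipsoid needs $\Omega(\epsilon^{-1/2})$ rounds, even when $m=\epsilon^{-O(1)}$.*

Since $m$ is polynomial, the theorem excludes every bound of the form $p^{1/2-\delta}\,m^{o(1)}\,\mathrm{poly}(1/\epsilon)$ with $\delta>0$. A cost of nearly $\sqrt p$ must be paid before the first correct digit, however fast an algorithm converges afterwards. Randomness, parallel queries, and unlimited computation on exact reals do not remove it.

The proof also covers the cost measure of [LS19].

**Theorem 1.2** (Informal version of Theorem 4.3-(c))**.** *A randomized algorithm that accesses $A$ through exact weighted least-squares solves and matrix-vector products needs $\widetilde\Omega(n^{1/5})$ of them to approximate $\max\{c^\top x:\|Ax\|_\infty\le1\}$ within a factor of two, even when $m=n^{O(1)}$.*

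For this problem $\widetilde O(n^{1/3})$ solves suffice [JLS22]. We prove no new upper bounds here, and we have not optimized the polynomial size of the instances. Both theorems concern oracle access and do not bound running time.

## 2 Technique Overview

**Hidden chains.** We split the coordinates into blocks, attach a random secret to each block, and join consecutive blocks by a layer of rows. Almost all rows are uniformly random. A few planted rows have signs correlated with the secrets of their two blocks. Knowing one secret lets an algorithm find the planted rows and then the next secret. We show that it cannot advance by more than one layer per round (Lemma 4.10). Chains are the classical source of lower bounds in optimization [NY83]. Here the rows carrying the chain are hidden, so matrix inversion gives no shortcut.

**Quadratic Sard estimates.** A measurement reveals much about the rough location of a point only if it takes many values while having a small gradient. Lemma 4.5 limits this effect, at all scales at once, for a quadratic restricted by $k$ earlier quadratics. This is a quantitative Sard theorem in the sense of Yomdin [Yom83], proved by following a curve of small gradients as in [DK06]. Its constant is exponential in $k$ and only polynomial in the dimension. That saving uses the linearity of critical equations for quadratics, as in [Bar97, GP05].

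**Localization.** A weighted Gram matrix has many more entries than a row has coordinates, so the preceding estimate cannot simply be applied to all measurements. We show instead that each row's contribution to these matrices lies in one of few clusters, in a metric that depends on the whole input. Double sampling [HW87] reduces the metric to a short list of candidates. After the clusters are named, only a few rows remain to be treated jointly. The outcome is Lemma 4.9: almost no row has its sign vector confined to a small set.

**Output recovery.** For Lewis weights the secrets are signed perfect matchings, hidden by the Fourier argument of Gavinsky et al. [GKK+07]. An explicit dual certificate shows that accuracy $\Theta(J^{-2})$ forces large weight on a planted row in the middle of a chain of length $J$ (Lemma 4.11). For linear programming the secrets are sign vectors, and removing the middle link changes the optimum (Lemma 4.12).

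## 3 Preliminaries

We write $a_i^\top$ for the rows of $A\in\mathbb R^{m\times n}$, $V:=\mathrm{Diag}(v)$, and $q_i(v):=a_i^\top(A^\top VA)^{-1}a_i$. Input matrices have full column rank and no zero row. The symbol $|\cdot|$ denotes the Euclidean norm, and $\preceq$ the Loewner order. A *quadratic* is a real polynomial of degree at most two, with no bound on its coefficients. Densities on $\{\pm1\}^D$ are relative to the uniform measure. The letter $C$ denotes absolute constants.

**Definition 3.1** (Lewis and John weights)**.** The $\ell_p$-Lewis weights of $A$ are the unique $w\in\mathbb R^m_{>0}$ with $q_i(w^{1-2/p})=w_i^{2/p}$ for all $i$ [Lew78, CP15]. They satisfy $w_i\le1$ and $\sum_iw_i=n$. An *$F$-approximation* is a vector $\widehat w$ with $w/F\le\widehat w\le Fw$.

Following [CCLY19], a $(1+\epsilon)$-approximate John ellipsoid is specified by *$\epsilon$-John weights*: a vector $v\ge0$ with $\sum_iv_i=n$, $A^\top VA\succ0$, and $\max_iq_i(v)\le1+\epsilon$.

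**Definition 3.2** (Exact-real oracles)**.** The leverage-score oracle of [Son26] maps $v>0$ to $(v_iq_i(v))_{i=1}^m$. The *extended oracle* is
$$\mathcal O_A^+(v,y,M,x):=\big(A^\top VA,\ A^\top y,\ (a_i^\top Ma_i+a_i^\top x)_{i=1}^m\big).$$
A *$(T,Q)$-algorithm* makes $T$ rounds of $Q$ queries to $\mathcal O_A^+$. Its queries and output are arbitrary Borel functions of its random seed, its public input, and the answers from earlier rounds.

Two extended queries simulate a leverage-score query. Two also give a weighted least-squares solution together with its residual. It therefore suffices to prove lower bounds for $\mathcal O_A^+$.

**Definition 3.3** (Quadratic protocol)**.** A *quadratic protocol* on vectors $a_i\in[-1,1]^D$ is a deterministic procedure with $\ell$ rounds. In each round it asks one *private question* $\lfloor f_i(a_i)\rfloor$ for every $i$, and some *sum questions* $\lfloor\sum_i\psi_i(a_i)\rfloor$. The quadratics $f_i,\psi_i$ may depend on the answers from earlier rounds. We write $r$ for the total number of sum questions. The *cell* of a transcript is the set of inputs producing it.

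We use the area formula, Sard's theorem, basic semialgebraic dimension theory [BCR98], and four standard facts.

* **Bézout.** A system of $k$ quadratics in $k$ variables has at most $2^k$ solutions with nonsingular Jacobian.
* **Milnor [Mil64].** A finite subset of $\mathbb R^k$ defined by any number of polynomial equations of degree at most $\delta$ has at most $(2\delta)^k$ points.
* **Sauer.** Halfspaces of $\mathbb R^k$ cut out at most $(N+1)^{k+1}$ subsets of $N$ given points.
* **Hypercontractivity [O'D14].** For $0\le\rho\le1$ and $\varphi:\{\pm1\}^D\to\mathbb R$, we have $\sum_S\rho^{|S|}\widehat\varphi(S)^2\le\|\varphi\|_{1+\rho}^2$.

In particular, if $B\ge1$, $|\varphi|\le e^B$, and $\mathbb E|\varphi|\le1$, then
$$\sum_SB^{-|S|}\widehat\varphi(S)^2\le e^2.\tag{1}$$

The next lemma is the barycentric spanner argument of [AK08].

**Lemma 3.4** (Spanners)**.** *Every finite family of positive semidefinite $r\times r$ matrices has a subfamily of size at most $r^2$ whose sum dominates each member.*

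*Proof.* Among the bases of the linear span drawn from the family, choose one of maximum volume. By Cramer's rule, every member has coefficients in $[-1,1]$ in this basis. □

## 4 Hidden chains and exact-real localization

Subsection 4.1 defines the hard distributions, and Subsection 4.2 derives the main theorem from the lemmas that follow it. Subsections 4.3 and 4.4 bound what a quadratic protocol can learn. Subsection 4.5 applies this bound to chains, and Subsection 4.6 analyzes the two instances.

### 4.1 Chain formulation

**Definition 4.1** (Planting scheme)**.** A *planting scheme* consists of a finitely supported random secret $Z$ and probability densities $\rho_Z^-,\rho_Z^+$ on $\{\pm1\}^d$, with $\mathbb E_Z\rho_Z^\pm(b)=1$ for every $b$. It is *$B$-hidden* if, for independent secrets $Z,Z'$ and every $\varphi:\{\pm1\}^{2d}\to[0,e^B]$ with $\mathbb E\varphi\le1$,
$$\mathbb E_{Z,Z'}\Big(\mathbb E_b\big[\varphi(b)\,(\rho_Z^-\otimes\rho_{Z'}^+)(b)\big]\Big)^2\le31.$$

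**Definition 4.2** (Complete and broken chains)**.** Given $T,Q\ge1$, put $J:=2T+3$, and let $d\ge\max\{TQ,J\}$ be a large even integer. Put
$$n:=Jd,\qquad g:=d^{60},\qquad\lambda:=d^4/g,\qquad B:=C_1(TQ)^2\log g,$$
where $C_1$ is the constant of Lemma 4.9. Divide the $n$ coordinates into $J$ blocks of size $d$, and draw independent secrets $Z_1,\dots,Z_J$.

For $j\in[J-1]$, *layer $j$* consists of $g$ groups of $g^2$ rows, all supported on blocks $j$ and $j+1$. A *null row* is uniform in $[-1,1]^{2d}$. A *planted row* has signs drawn from $\rho^-_{Z_j}\otimes\rho^+_{Z_{j+1}}$, and independent uniform absolute values. Each group independently contains, with probability $\lambda$, one planted row at a uniformly random position. All other rows are null. Given the secrets and these positions, the rows are independent.

This is the *complete chain*. Layer $T+1$ is the *target*. In the *broken chain*, the target has no planted rows. Both chains come with a *source*: extra rows or an objective vector, generated from $Z_1$, $Z_J$, and fresh randomness. The source is public input.

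### 4.2 Main theorem

**Theorem 4.3** (Main result, formal version of Theorems 1.1 and 1.2)**.** *For every $\kappa\ge1$ there are $c_\kappa,C_\kappa>0$ such that the following hold for all sufficiently large $p$ and $1/\epsilon$. Here an algorithm must succeed with probability at least $2/3$ on every input of the stated size.*

*(a) No $(T,Q)$-algorithm with $T\le c_\kappa\sqrt{p/\log p}$ and $Q\le p^\kappa$ computes a $p^\kappa$-approximation of the $\ell_p$-Lewis weights of matrices with $m\le p^{C_\kappa}$.*

*(b) No $(T,Q)$-algorithm with $T\le\epsilon^{-1/2}/100$ and $Q\le\epsilon^{-\kappa}$ computes $\epsilon$-John weights of matrices with $m\le\epsilon^{-C_\kappa}$.*

*(c) For infinitely many $n$, no $(T,1)$-algorithm with $T\le(n/\log^2n)^{1/5}/C$, given $c\in\mathbb R^n$, approximates $\max\{c^\top x:\|Ax\|_\infty\le1\}$ within a factor of two for matrices with $m\le n^{C}$.*

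*Proof.* We may take $T$ and $Q$ as large as allowed.

**Proof of part (b).** Use the matching chain of Lemma 4.11, with $d$ an even integer of order $\epsilon^{-(6\kappa+7)}$. Then $m\le d^{181}$, the hypotheses of that lemma hold, and $\epsilon\le(32J)^{-2}$. With probability at least $0.99$, every vector of $\epsilon$-John weights has $v_i\ge d^{-4}$ on some planted row of the target. At most $nd^4\le\sqrt g$ rows have such a weight. Listing these rows succeeds with probability above $1/2$, which contradicts Lemma 4.10-(b).

**Proof of part (a).** Use the same chain with $d$ of order $p^{6\kappa+7}$. For small $c_\kappa$, we have $m^{2/p}\le1+(32J)^{-2}$. Let $w$ be the Lewis weights and put $u:=w^{1-2/p}$. Then $q_i(u)\le1$, and Hölder's inequality gives $n\le\sum_iu_i\le nm^{2/p}$. Hence $v:=nu/\sum_iu_i$ is a vector of $(32J)^{-2}$-John weights, and $v\le u$.

By Lemma 4.11, with probability at least $0.99$ some planted row of the target has $w_i\ge u_i^2\ge d^{-8}$. Given a $p^\kappa$-approximation $\widehat w$, list the rows with $\widehat w_i\ge d^{-9}$. The list contains that planted row. Every listed row has $w_i\ge d^{-10}$, so there are at most $nd^{10}\le\sqrt g$ of them. This contradicts Lemma 4.10-(b).

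**Proof of part (c).** For large $T$, use the biased chain of Lemma 4.12 with $Q=1$ and $d=2\lceil CT^4\log^2T\rceil$. If $C$ is large, then
$$\sqrt{d/(8\log m)}>16J\sqrt B.$$
By that lemma, a factor-two estimate of the optimum identifies the chain as complete or broken with probability at least $2/3-0.01$. This contradicts Lemma 4.10-(a). Finally, $n=\Theta(T^5\log^2T)$. □

### 4.3 Quadratic Sard estimates

Let $f=(f_1,\dots,f_k)$ and $h=(h_1,\dots,h_l)$ be lists of quadratics on $\mathbb R^N$, where $f$ may be empty. Define
$$S_f:=\{x\in[-1,1]^N:\|f(x)\|_\infty\le1\},\qquad \mathrm{Jac}_f:=\det(I+Df\,Df^\top)^{1/2},$$
$$\Gamma_{h|f}:=Dh\,(I+Df^\top Df)^{-1}Dh^\top.$$
The Schur complement formula and completion of the square give
$$\mathrm{Jac}_{(f,h)}^2=\mathrm{Jac}_f^2\det(I+\Gamma_{h|f}),\qquad \zeta^\top\Gamma_{h|f}\zeta=\min_{c\in\mathbb R^k}\big(|Dh^\top\zeta-Df^\top c|^2+|c|^2\big).\tag{2}$$

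The first lemma says that a large Jacobian makes $S_f$ thin in every orthant.

**Lemma 4.4** (Volume bound)**.** *If $x$ is uniform on one orthant of $[-1,1]^N$, then $\mathbb E[\mathrm{Jac}_f(x)\mathbf 1_{S_f}(x)]\le(4(N+k))^k$.*

*Proof.* By Cauchy–Binet, $\mathrm{Jac}_f$ is at most the sum of the absolute values of all square minors of $Df$, including the empty one. There are $\binom{N+k}{k}$ such minors. For a minor of order $j$, fix the variables that it does not differentiate. By the area formula and Bézout's bound, the integral of its absolute value over the resulting slice of $S_f$ is at most $2^j\cdot2^j$. The fixed variables range over a set of volume one. □

The next lemma gives the complementary estimate: few answers are compatible with a small Jacobian. For $y\in\mathbb Z^l$, put
$$\kappa_{h|f}(y):=\sup\{\mathrm{Jac}_f(x)/\mathrm{Jac}_{(f,h)}(x):x\in S_f,\ \lfloor h(x)\rfloor=y\},$$
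where an empty supremum is zero.

**Lemma 4.5** (Quadratic Sard estimate)**.** *We have $\sum_{y\in\mathbb Z^l}\kappa_{h|f}(y)\le(N+k+l)^{C(k+l)l}$.*

*Proof.* It suffices to treat $l=1$. The general case follows by appending $h_1-y_1,h_2-y_2,\dots$ to $f$ one at a time.

**A curve of minimizers.** For $(x,c,y)\in\mathbb R^N\times\mathbb R^k\times\mathbb R$, put
$$\xi:=(x,f(x),h(x)-y),\qquad W:=1+|\xi|^2,\qquad U:=1+|\nabla h-Df^\top c|^2+|c|^2,$$
$$P:=UW^2+\eta|x|^2-\langle z,(x,c)\rangle.$$
The parameters $0<\eta<1$ and $|z|\le1/2$ are chosen below. Since $|(x,c)|^2\le UW$,
$$\tfrac12UW^2\le P\le3UW^2.$$
So for each $y$, the function $P$ attains its minimum over $(x,c)$ at a point of $\mathcal C:=\{\nabla_{x,c}P=0\}$.

Collect the $2k+3$ quantities $\omega:=(c,f(x),h(x)-y,U,W)$. Gradients of quadratics are affine, so
$$\nabla_xP=(\mathcal A(\omega)+2\eta I)x-\beta(\omega)-z_x,$$
where the entries of $\mathcal A$ and $\beta$ are polynomials of degree at most four.

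Choose $\eta$ so that $\det(\mathcal A(\omega)+2\eta I)$ is nonzero at $(x,c,y)=0$. Its zero set $\mathcal D$ in $(x,c,y)$-space then has dimension at most $N+k$. The set $\mathcal C$ is the fiber over $z$ of a polynomial map $\mathbb R^{N+k+1}\to\mathbb R^{N+k}$. For almost every $z$, it is therefore a smooth algebraic curve that meets $\mathcal D$ in finitely many points. Fix such a $z$.

**The degree of the curve.** On $\mathcal C\setminus\mathcal D$, let $\omega'$ be the reciprocal of the determinant. By Cramer's rule, $(x,c,y)$ is a polynomial function of $(\omega,\omega')$ of degree $O(N)$.

Fix a coordinate $\xi_j$. For all but finitely many $t$, the set $\mathcal C\cap\{\xi_j=t\}$ is finite and avoids $\mathcal D$. Substituting Cramer's formula identifies it with a subset of $\mathbb R^{2k+4}$ defined by equations of degree $O(N)$. These equations are the definitions of $\omega$ and $\omega'$, together with $\nabla_cP=0$ and $\xi_j=t$. By Milnor's bound, the set has at most $\mu:=(CN)^{2k+4}$ points.

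**Integration.** We have
$$dy=(\nabla h-Df^\top c)\cdot dx+c\cdot df-d(h-y),$$
so $|dy|\le\sqrt U\,|d\xi|$. Therefore
$$\int_{\mathcal C}\frac{|dy|}{\sqrt U\,W}\le\sum_j\int_{\mathcal C}\frac{|d\xi_j|}{1+\xi_j^2}\le\pi(N+k+1)\mu.\tag{3}$$

Now let $x\in S_f$, $\lfloor h(x)\rfloor=y_0$, and $y\in[y_0,y_0+1]$. At this point $W\le N+k+2$, and Eq. (2) gives $\min_cU=(\mathrm{Jac}_{(f,h)}/\mathrm{Jac}_f)^2$. The two-sided bound on $P$ shows that the minimizer of $P$ for this $y$ satisfies
$$\frac1{\sqrt U\,W}\ge\frac{\kappa_{h|f}(y_0)}{\sqrt6\,(N+k+2)}.$$
Integrating over $y$ and applying Eq. (3) proves the claim. □

A random projection turns this scalar estimate into a covering bound whose size does not depend on the number of measurements.

**Lemma 4.6** (Few clusters)**.** *Let $\psi$ be a list of $r$ quadratics, let $E\succ0$, and put $\mathcal N:=\lceil2(N+k+1)^{C(k+1)}\rceil$. The set*
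$$\{E^{-1/2}\psi(x):x\in S_f,\ \Gamma_{\psi|f}(x)\preceq E\}$$
*is covered by $\mathcal N$ balls of radius $\mathcal N^2\sqrt r$.*

*Proof.* Otherwise it contains $\mathcal N$ points at mutual distances greater than $\mathcal N^2\sqrt r$. For a fixed unit vector $e$, a uniformly random unit vector $\zeta$ satisfies $\Pr[|\langle\zeta,e\rangle|\le t]\le t\sqrt r$. By a union bound, some $\zeta$ keeps all the projected distances above one.

The quadratic $h:=\zeta^\top E^{-1/2}\psi$ then has $\mathcal N$ distinct integer parts at points of $S_f$ where $\Gamma_{h|f}\le1$. Thus $\sum_y\kappa_{h|f}(y)\ge\mathcal N/\sqrt2$, contradicting Lemma 4.5. □

### 4.4 Localization

We will need a matrix $E$ adapted to the unknown input. The next lemma supplies a short list of candidates, with no assumption on condition numbers.

**Lemma 4.7** (Few ellipsoids)**.** *Let $\Gamma_1,\dots,\Gamma_g$ be independent random positive semidefinite $r\times r$ matrices, and let $s,R\ge1$ be integers. There is a deterministic family $\mathcal E$ of at most $(gR+1)^{r^2}$ positive definite matrices such that the following fails with probability at most $(3gR)^{r^2+1}(gr^2/R)^s$.*

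*For every $G\succeq I$, there is $E\in\mathcal E$ with $E\preceq2r^5G$ such that fewer than $s$ indices satisfy both $\Gamma_i\preceq G$ and $\Gamma_i\not\preceq E$.*

*Proof.* Draw $R$ extra independent copies of each $\Gamma_i$. Let $\mathcal E$ consist of the matrices $I+r^2\Sigma$, where $\Sigma$ is a sum of at most $r^2$ extra copies.

Given $G$, call $\Gamma$ *small* if $\mathrm{tr}[G^{-1}\Gamma]\le r$. Every $\Gamma\preceq G$ is small, and every small $\Gamma$ satisfies $\Gamma\preceq rG$. Let $\Sigma$ be the sum of a spanner (Lemma 3.4) of all small extra copies. Then $E:=I+r^2\Sigma\preceq2r^5G$.

For each $i$, also choose a spanner of the small matrices among its $R+1$ copies, without regard to which copy is the original. If $\Gamma_i$ is small and lies outside this spanner, then it is dominated by a sum of at most $r^2$ small extra copies. In that case $\Gamma_i\preceq E$.

Condition on all the copies, leaving the position of each original uniformly random. By Sauer's bound, there are at most $(3gR)^{r^2+1}$ possible sets of small copies as $G$ varies. For each such set, the probability that $s$ originals lie in their spanners is at most $(gr^2/R)^s$. Take a union bound, and then fix the extra copies by averaging. □

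Consider now a quadratic protocol on $x=(a_1,\dots,a_g)$. Once a question is answered, we subtract the answer from its polynomial. The cell of a transcript $\tau$ then lies in $S_f$, where $f$ lists all the questions of $\tau$. Write $\mathrm{Jac}_\tau$ for the Jacobian of this list.

Let $\mathrm{Jac}_i(a_i)$ be the Jacobian of the private questions to row $i$. Let $\Gamma_i(a_i)$ be the matrix $\Gamma$ of that row's contribution to the sum questions, relative to its private questions. Since the private questions have a block-diagonal derivative, Eq. (2) gives
$$\mathrm{Jac}_\tau(x)^2=\prod_i\mathrm{Jac}_i(a_i)^2\cdot\det\Big(I+\sum_i\Gamma_i(a_i)\Big).\tag{4}$$

Applying Lemma 4.5 to all questions would give an exponent quadratic in $g$. The next lemma makes the exponent nearly linear.

**Lemma 4.8** (Transcript weights)**.** *Let $g$ be large and $D,\ell,r\le g^{1/10}$. For every quadratic protocol on $g$ independent uniform vectors in $[-1,1]^D$, there are weights $K(\tau)\ge0$ and an exceptional set of probability at most $\exp(-g^{6/5})$ such that*
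$$\sum_\tau K(\tau)\le\exp(Cg\ell^2\log g),$$
*and $K(\tau)\,\mathrm{Jac}_\tau(x)\ge1$ for every non-exceptional $x$ with transcript $\tau$.*

*Proof.* Start with $K(\emptyset)=1$. We show that each round multiplies the total weight by at most $\exp(O(g\ell\log g))$. Cells of probability zero are declared exceptional.

Fix a partial transcript $\tau$, which determines the next questions. Unprimed symbols refer to the questions of $\tau$, and primed symbols include the new questions as well. Let $\psi_i$ be the contribution of row $i$ to all sum questions so far, old and new. There are at most $r$ of these, and we use $r$ in the estimates.

Let $\nu_i$ be the probability measure with density proportional to $\mathrm{Jac}_i$ on the set of vectors consistent with the old private answers of row $i$. Apply Lemma 4.7 to the matrices $\Gamma_i'(a_i)$, with independent $a_i\sim\nu_i$ and
$$s:=\lceil\sqrt g\rceil,\qquad R:=\lceil\exp(g^{3/4})\rceil.$$
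This gives $|\mathcal E|\le e^g$ and a failure probability of at most $\exp(-g^{5/4}/2)$.

Put $G(x):=I+\sum_i\Gamma_i'(a_i)$. Declare $x$ exceptional if every $E\in\mathcal E$ with $E\preceq2r^5G(x)$ has at least $s+r^2$ indices with $\Gamma_i'\not\preceq E$.

**The exceptional set is small.** For each $x$, Lemma 3.4 gives a set $H_0$ of at most $r^2$ rows with
$$\det\Big(I+\sum_i\Gamma_i\Big)\le g^r\det\Big(I+\sum_{i\in H_0}\Gamma_i\Big).\tag{5}$$
By Eq. (4), $\mathrm{Jac}_\tau$ is then at most $g^{r/2}\prod_{i\notin H_0}\mathrm{Jac}_i$ times the Jacobian of the old questions with respect to the rows in $H_0$ alone.

By induction, the newly exceptional points of the cell have probability at most $K(\tau)$ times the integral of $\mathrm{Jac}_\tau$ over them. We split this integral according to $H_0$. Integrating out the rows in $H_0$ costs a factor $\exp(O(g\ell\log g))$, by Lemma 4.4. The same lemma bounds the product of the normalizing constants of the $\nu_i$ by a factor of this size.

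What remains is the $\bigotimes_{i\notin H_0}\nu_i$-measure of the projection of the newly exceptional set. A newly exceptional point still violates the conclusion of Lemma 4.7, with the same $G$, after any $r^2$ of its rows are changed. So this measure is at most $\exp(-g^{5/4}/2)$.

Summing over $H_0$, $\tau$, and the rounds bounds the exceptional probability by
$$\exp\big(O(g\ell^2\log g)-g^{5/4}/2\big)\le\exp(-g^{6/5}).$$

**A reduced system.** Let $x$ be non-exceptional, and choose $E\in\mathcal E$ witnessing this. Let $H$ consist of $H_0$ and the rows with $\Gamma_i'\not\preceq E$, so that $|H|\le2\sqrt g$.

For $i\notin H$, apply Lemma 4.6 to $\psi_i$ and all private questions of row $i$, including the new one. It gives $\mathcal N=g^{O(\ell)}$ balls of radius $\varrho=g^{O(\ell)}$. These balls depend only on $\tau$, $E$, and the new private answer $y_i$. Let $\iota_i$ be the index of a ball containing $E^{-1/2}\psi_i(a_i)$. Then
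$$\sum_{i\notin H}\psi_i(a_i)=\psi^0+g\varrho E^{1/2}z\qquad\text{for some }|z|\le1,\tag{6}$$
where $\psi^0$ depends only on $\tau,H,E,\iota$, and $(y_i)_{i\notin H}$.

The *reduced system* has variables $(a_i)_{i\in H}$ and $z$. It consists of the private questions to $H$ and the sum questions with Eq. (6) substituted. At the actual values of these variables, it returns the actual answers.

Let $\kappa^{\rm red}$ be the function $\kappa$ of its new questions relative to its old ones. Let $\kappa_i$ be the corresponding function for the private questions of row $i$. For new private answers $y$ and new sum answers $Y$, define
$$K(\tau,y,Y):=K(\tau)\,(3g^3\varrho^2r^5)^{r/2}\sum_{H,E,\iota}\kappa^{\rm red}(y_H,Y)\prod_{i\notin H}\kappa_i(y_i),$$
where the sum ranges over all $H$ with $|H|\le2\sqrt g$, all $E\in\mathcal E$, and all index vectors $\iota$.

**The weights are large enough.** Eq. (4) applies to the reduced system, with $z$ as an extra row that has no private questions. For the old questions, its determinant factor is at least $g^{-r}\det(I+\sum_i\Gamma_i)$, by Eq. (5). With the new questions included, its determinant factor is
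$$\det\Big(I+\sum_{i\in H}\Gamma_i'+g^2\varrho^2E\Big)\le(3g^2\varrho^2r^5)^r\det G(x).$$
Also $\kappa_i(y_i)\ge\mathrm{Jac}_i/\mathrm{Jac}_i'$. Hence the single term belonging to $x$ already gives
$$K(\tau,y,Y)\ge K(\tau)\,\mathrm{Jac}_\tau(x)/\mathrm{Jac}_{(\tau,y,Y)}(x),$$
which maintains the invariant.

**The total weight is small.** The reduced system has at most $g$ variables, $O(\ell\sqrt g)$ old questions, and $O(\sqrt g)$ new ones. By Lemma 4.5, the sum of $\kappa^{\rm red}$ over $(y_H,Y)$ is at most $\exp(O(g\ell\log g))$. Summing next over each remaining $y_i$ costs $g^{O(\ell)}$ per row. There are at most $2^ge^g\mathcal N^g$ triples $(H,E,\iota)$, and the prefactor is $\exp(O(r\ell\log g))$. The product of these bounds is $\exp(O(g\ell\log g))$. □

**Lemma 4.9** (Localization)**.** *There is an absolute constant $C_1$ with the following property. Let $g$ be large, $D,\ell,r\le g^{1/10}$, and $B\ge C_1\ell^2\log g$. Run a quadratic protocol on $g^2$ independent uniform vectors $a_i\in[-1,1]^D$. Suppose it outputs sets $\mathcal S_i\subseteq\{\pm1\}^D$, each of uniform measure at most $e^{-B}$. Then the expected fraction of rows with $\mathrm{sign}(a_i)\in\mathcal S_i$ is at most $2/g$.*

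*Proof.* Fix a set of $g$ rows and condition on all the others. What remains is a quadratic protocol on $g$ vectors. For any signs $b$ of these vectors, Lemmas 4.8 and 4.4 give
$$\Pr[\tau,\text{ non-exceptional}\mid b]\le K(\tau)\exp(O(g\ell\log g)).$$
For each $\tau$, the product of the $g$ output sets has measure at most $e^{-gB}$. So all $g$ sign vectors lie in their sets with probability at most
$$\exp(-g^{6/5})+\exp\big(O(g\ell^2\log g)-gB\big).$$
There are at most $g^{2g}$ choices of the $g$ rows. For large $C_1$, the probability that $g$ or more rows have their signs in their sets is therefore at most $1/g$. □

### 4.5 Hiding the chain

**Lemma 4.10** (One layer per round)**.** *Consider the chains of Definition 4.2 for a $B$-hidden scheme, and any $(T,Q)$-algorithm.*

*(a) If it outputs a bit, its acceptance probabilities on the complete and broken chains differ by $O(1/d)$.*

*(b) If it outputs at most $\sqrt g$ row indices, then on the complete chain they include a planted row of the target with probability $O(1/d)$.*

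*Proof.* We fix the random seed.

**From exact answers to protocols.** A *rounded algorithm* chooses, in each of $T$ steps, $Q$ queries and a scale $\Lambda$. It receives $\lfloor\Lambda(a_i^\top Ma_i+a_i^\top x)\rfloor$ from each row. From each group it receives the integer parts of $\Lambda$ times the group's contributions to $A^\top VA$ and $A^\top y$.

We claim that every Borel function of the source and the first $t$ rounds of exact answers is a limit in probability of outputs of $t$-step rounded algorithms. Here the input is drawn from the equal mixture of the two chains.

The case $t=0$ is trivial. By induction, we can approximate the earlier answers jointly with the queries of round $t$. Ask these approximate queries and let $\Lambda\to\infty$. The oracle is continuous in the query, so this approximates the answers of round $t$. Finally, by Lusin's theorem, every Borel function is a limit in probability of continuous functions. This proves the claim.

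The outputs in (a) and (b) take finitely many values, so it suffices to treat rounded algorithms. For one group, with everything outside it fixed, a rounded algorithm is a quadratic protocol with $D=2d$, $\ell=TQ$, and $r\le6d^3$. Thus Lemma 4.9 applies.

**Likelihood ratios.** A transcript restricts each group $\gamma$ to its own cell. Let $\varphi_i$ be the density of $\mathrm{sign}(a_i)$ under the uniform measure on this cell after $t$ steps. For $\gamma$ in layer $j$, put
$$L_{\gamma,t}:=g^{-2}\sum_{i\in\gamma}\mathbb E_b\big[\varphi_i(b)\,(\rho^-_{Z_j}\otimes\rho^+_{Z_{j+1}})(b)\big].$$
Given the secrets and the past, the groups answer step $t$ independently. Call the conditional law of an all-null group's answers its *null kernel*. The group's *true kernel* has density
$$1+X_{\gamma,t}:=\frac{1-\lambda+\lambda L_{\gamma,t}}{1-\lambda+\lambda L_{\gamma,t-1}}$$
relative to the null kernel.

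**An ideal process.** Let layer $j$ have depth $\delta_j:=\min\{j,J-j\}$. In the *ideal process*, its groups use the null kernel in steps $t<\delta_j$ and the true kernel afterwards. The target has depth $T+1$, so it always uses the null kernel.

In the first $\delta_j-2$ steps, only layers of depth at most $\delta_j-2$ use their true kernels. None of them involves $Z_j$ or $Z_{j+1}$, and neither does the source when $\delta_j\ge2$. So for $1\le t<\delta_j$, the cell of a group in layer $j$ is independent of $(Z_j,Z_{j+1})$. Moreover, given all randomness outside the group, this cell is generated by a quadratic protocol on uniform rows.

For such $t$, split each $\varphi_i$ according to whether its value is at most $e^B$ or above $e^B$. This splits $L_{\gamma,t}$ as $L'+L''$. Definition 4.1 gives $\mathbb E[(L')^2]\le31$. The sets $\{\varphi_i>e^B\}$ have measure at most $e^{-B}$, and $\mathbb E_Z\rho_Z^\pm=1$. Hence Lemma 4.9 gives $\mathbb EL''\le2/g$. With $u:=g^{1/3}=d^{20}$,
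$$\mathbb E_{\rm ideal}(L_{\gamma,t}-u)_+\le31/u+2/g=O(1/u).\tag{7}$$
This also holds for $t=0$, since $L_{\gamma,0}=1$.

**Comparison.** For $t<\delta_j$, we have
$$|X_{\gamma,t}|\le2\lambda\big(u+(L_{\gamma,t}-u)_++(L_{\gamma,t-1}-u)_+\big).$$
Since $(\sqrt{1+X}-1)^2\le\min\{X^2,|X|\}$, Eq. (7) bounds the expected squared Hellinger distance between the two kernels by
$$O(\lambda^2u^2+\lambda/u)=O(d^{-72}).$$
Squared Hellinger distance is subadditive over products, and there are at most $d^{61}$ groups. So in each step, the true and ideal kernels have expected total variation distance $O(d^{-11/2})$ under the ideal process.

Summing over the $T\le d$ steps, the two joint laws of secrets, source, and transcript are within $O(d^{-4})$. The broken chain has the same ideal process and satisfies the same estimate. This proves part (a).

For part (b), condition on the secrets, the source, and the transcript. A target group $\gamma$ contains a planted row with probability
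$$\frac{\lambda L_{\gamma,T}}{1-\lambda+\lambda L_{\gamma,T}}\le2\lambda L_{\gamma,T}.$$
The output meets at most $\sqrt g$ groups. Passing to the ideal process and using Eq. (7), the success probability is at most
$$O(d^{-4})+2\lambda u\sqrt g+O(\lambda g/u)=O(d^{-4}).\qquad\square$$

### 4.6 Output recovery

In the *matching scheme*, $Z$ is the symmetric adjacency matrix of a uniformly random perfect matching of $[d]$, with independent uniform signs on its edges. Thus $Z^2=I$ and $\mathrm{tr}\,Z=0$. Put
$$\rho_Z^\pm(b):=\prod_{\text{edges }\{k,l\}}(1\pm Z_{kl}b_kb_l).$$
The *matching chain* is the complete chain for this scheme. Its source consists of $d^4$ planted rows with density $\rho^-_{Z_J}$ on block $J$ and $\rho^+_{Z_1}$ on block $1$. We regard the source as layer $J$, which closes the chain into a cycle.

**Lemma 4.11** (Matching chain)**.** *If $d\ge3B^3$, the matching scheme is $B$-hidden. If also $d\ge CJ^4\log d$, then with probability at least $0.99$, every vector of $(32J)^{-2}$-John weights has $v_i\ge d^{-4}$ on some planted row of the target.*

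*Proof.* **Hiding.** Let $P(S)$ be the probability that $S\subseteq[d]$ is a union of edges. The random signs make distinct Fourier terms orthogonal, so the second moment in Definition 4.1 equals
$$\sum_{S_1,S_2}P(S_1)P(S_2)\,\widehat\varphi(S_1,S_2)^2.$$
Put $k:=\min\{|S|,d-|S|\}$. Then $P(S)=0$ for odd $k$, and otherwise
$$P(S)=\binom{d/2}{k/2}\Big/\binom dk\le\binom{d/2}{k/2}^{-1}\le(k/d)^{k/2}.$$
This is at most $B^{-k}$ when $k\le d/B^2$, and at most $2^{-k/2}\le e^{-B}$ otherwise.

Terms in which either set is of the second kind total at most $e^{-B}\mathbb E\varphi^2\le1$. For the remaining terms, apply Eq. (1) to $\varphi$ multiplied by each of the four products of the two block parities. These terms total at most $4e^2$, and $4e^2+1<31$.

**Concentration.** Put $\theta:=1/(32J)$, $\epsilon:=\theta^2$, and $c:=3/4$. Multiply all rows by $\sqrt{3/(2d)}$, which does not change John weights. Condition on the secrets and the planted positions. On its two blocks, a null row has second moment $I/(2d)$, and a planted row of layer $j$ has second moment
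$$\tfrac1{2d}\big((I-cZ_j)\oplus(I+cZ_{j+1})\big).$$
Indices are taken modulo $J$.

By Chebyshev's inequality, with probability $1-o(1)$ every layer has between $d^4/2$ and $2d^4$ planted rows. Let $v^0$ spread total weight $d$ evenly over the planted rows of each layer, and put $N_0:=A^\top V^0A$. Then $\sum_iv^0_i=n$ and $\mathbb EN_0=I$. Since $|a_i|^2\le3$, we also have $\mathbb E\|N_0-I\|_F^2\le18J/d^2$. So $N_0\succeq(1-\epsilon)I$ with probability $1-o(1)$.

Let $X$ be block diagonal with blocks $\sigma_jI+\theta_jZ_j$, where
$$\sigma_j:=(-1)^{j+1}c\theta/2,\qquad\theta_j:=-\theta\cdot\mathbf 1[j\le T+1].$$
In layer $j$, a null row has $\mathbb E[a^\top Xa]=\frac12(\sigma_j+\sigma_{j+1})$, and a planted row has
$$\mathbb E[a^\top Xa]=\tfrac12\big(\sigma_j+\sigma_{j+1}+c(\theta_{j+1}-\theta_j)\big).$$
Because $J$ is odd and the source has no null rows, these expectations vanish for all rows except the planted rows of the target. There they equal $c\theta/2$. Moreover,
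$$\mathrm{tr}\,X=dc\theta/2,\qquad\mathrm{tr}\,X^2\le2n\theta^2.$$

Put $M:=I+X\succ0$. Each $a_i^\top Ma_i$ is a sum of $d$ independent terms in $[0,6/d]$, one for each matched pair. By Hoeffding's inequality, all these sums are within $\epsilon$ of their means, except with probability $2m\exp(-\epsilon^2d/18)=o(1)$.

**The certificate.** Assume these events hold. Let $v$ be any $\epsilon$-John weights, put $N:=A^\top VA$, and let $W$ be the total weight of $v$ on the planted rows of the target. Then
$$\mathrm{tr}\,N^{-1}\le\frac{\sum_iv_i^0q_i(v)}{1-\epsilon}\le(1+3\epsilon)n,\qquad\mathrm{tr}[NM]\le(1+\epsilon)n+\frac{c\theta}2W.$$
On the other hand,
$$\mathrm{tr}\,N^{-1}+\mathrm{tr}[NM]\ge2\,\mathrm{tr}\,M^{1/2}\ge2n+\mathrm{tr}\,X-\mathrm{tr}\,X^2.$$
The first step expands $\|N^{-1/2}-N^{1/2}M^{1/2}\|_F^2\ge0$. The second uses $2\sqrt{1+t}\ge2+t-t^2$ for $t\ge-1$.

Combining these bounds gives $\frac{c\theta}{2}(d-W)\le6n\theta^2$, that is, $W\ge d-16n\theta=d/2$. The target has at most $2d^4$ planted rows, so one of them has weight at least $d^{-4}$. □

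In the *biased scheme*, $Z$ is uniform in $\{\pm1\}^d$ and
$$\rho_Z^\pm(b):=\prod_{k=1}^d(1\pm B^{-1/2}Z_kb_k).$$
The source of the *biased chain* is the objective $c:=(-Z_1,0,\dots,0,Z_J)$. Put $\mathrm{OPT}:=\max\{c^\top x:\|Ax\|_\infty\le1\}$.

**Lemma 4.12** (Biased chain)**.** *The biased scheme is $B$-hidden. Each of the following holds with probability at least $0.99$: the complete chain has $\mathrm{OPT}\le4J\sqrt B$, and the broken chain has $\mathrm{OPT}\ge\sqrt{d/(8\log m)}$.*

*Proof.* The second moment in Definition 4.1 equals $\sum_SB^{-|S|}\widehat\varphi(S)^2$, so Eq. (1) proves the first claim.

A planted row of layer $j$ has mean $\mu_j:=(-Z_j,Z_{j+1})/(2\sqrt B)$ on its two blocks. These means telescope:
$$\sum_{j=1}^{J-1}\mu_j=\frac c{2\sqrt B}.$$

Consider the complete chain. By Chebyshev's inequality, with probability $1-o(1)$ every layer has the following two properties. The average of its planted rows is within $1/2$ of $\mu_j$, and the empirical second moment of its null rows is at least $I/4$ on its two blocks.

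By the second property, a feasible $x$ has norm at most two on each pair of consecutive blocks. The first property then gives $\mu_j^\top x\le2$. Summing over $j$ yields $c^\top x\le4J\sqrt B$.

For the broken chain, take $x:=(0,\dots,0,Z_{T+2},\dots,Z_J)$. Given the secrets and the planted positions, each $a_i^\top x$ is a sum of at most $2d$ independent terms in $[-1,1]$. Its mean is zero, because the target has no planted rows. Hoeffding's inequality gives $\|Ax\|_\infty\le\sqrt{8d\log m}$ with probability at least $1-2/m$. Since $c^\top x=d$, rescaling $x$ proves the claim. □
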